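# On Stalling at Essential Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When steepest descent converges to a point where the objective is analytic, the limit is stationary and the rate is at worst a power law. McClatchey proved that descent sequences for a bounded rational function can also converge to essential singularities, and proposed applying this to a homogenized form of low-rank tensor approximation. We ask whether either guarantee survives at such a limit, and show that neither does. First, we give a criterion, in terms of two Taylor coefficients, under which line search converges from an open set to a singularity through which the objective decreases at first order. The homogenized tensor objective has such singularities for every nonzero target of order at least three, even when an exact fit exists. Second, for each $n\ge3$ we give a bounded rational function on $\mathbb R^n$ with Łojasiewicz exponent $1/2$ on which line search, started in an open set, approaches the infimum at the rate of an $(n-2)$-fold iterated logarithm.

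## 1. Introduction

The analysis of a descent method usually has three goals: to show that the iterates converge, that their limit is stationary, and that they approach it at a known rate. For analytic $f$, the main tool is the Łojasiewicz gradient inequality $|f(x)-f(x^*)|^{1-\theta}\le c\|\nabla f(x)\|$. Absil, Mahony and Andrews [1] used it to prove convergence of any sequence that has a cluster point and satisfies

$$f(x_k)-f(x_{k+1})\ge\sigma_0\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|\tag{A1}$$

for some $\sigma_0>0$, together with

$$f(x_k)=f(x_{k+1})\implies x_k=x_{k+1}.\tag{A2}$$

If also

$$\|x_{k+1}-x_k\|\ge\kappa\|\nabla f(x_k)\|\tag{A3}$$

for some $\kappa>0$, then the limit is stationary, and the rate is linear for $\theta=1/2$ and a power law otherwise [14]. Later refinements such as [2, 7] still assume that $f$ is differentiable at the limit.

McClatchey [10] allowed the limit to be an essential singularity of a bounded rational function. His theorem gives convergence from (A1), (A2) and one further condition:

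> **(A4)** The lowest-order homogeneous part of the denominator at $x^*$ is nonzero at every cluster point of $(x_k-x^*)/\|x_k-x^*\|$.

Convergence itself is not in doubt, since Kurdyka's form of the gradient inequality [8] needs no continuity at the boundary of the domain. The other two conclusions, however, rest on (A3). As [10] observes, the usual proof of (A3) is unavailable at an essential singularity.

The motivation in [10] is tensor approximation. Given a target $T\in\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_N}$ and a rank $r$, put

$$\tau(x)=\sum_{j=1}^r x_j^1\otimes\dots\otimes x_j^N,\qquad X(x)=\frac{\langle\tau(x),T\rangle}{\|\tau(x)\|^2}\,\tau(x),\qquad \hat f(x)=\|X(x)-T\|^2 .$$

A best rank-$r$ approximation need not exist [6], so a sequence minimizing $\|\tau(x)-T\|^2$ may diverge. The proposal of [10, §3.3] is to minimize the bounded, scale-invariant function $\hat f$ instead, so that divergence becomes convergence to a singularity. This raises a question. *When line search converges to an essential singularity, has it solved the problem, and if so, how fast?*

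We study steepest descent, $x_{k+1}=x_k-h_kg_k$ with $g_k=\nabla f(x_k)$. Fix $\alpha>0$ and one of two rules. Points outside the domain of $f$ are never selected.

- **(E) Exact search.** The step $h_k$ minimizes $h\mapsto f(x_k-hg_k)$ on $[0,\alpha]$, or is the smallest positive local minimizer of this function.
- **(B) Armijo backtracking.** The step $h_k$ is the largest $h\in\{\alpha,\alpha\beta,\alpha\beta^2,\dots\}$ with $f(x_k-hg_k)\le f(x_k)-\sigma h\|g_k\|^2$. Here $\beta,\sigma\in(0,1)$, and we require $2\beta(1-\sigma)>1$, as holds for $\beta=0.8$, $\sigma=0.1$.

We call the resulting sequence a *run*. We write $a_k\asymp b_k$ if $a_k/b_k$ eventually lies between two positive constants, and $a_k\sim b_k$ if $a_k/b_k\to1$.

**Theorem 1.1.** *Let $N\ge3$, let every $n_m\ge2$, and let*

$$2\le r\le n_2\cdots n_N+1-\sum_{m=2}^N(n_m-1).$$

*Let $T\neq0$ be arbitrary, and fix either rule and any $\alpha>0$. There is a nonempty open set of starting points from which every run on $\hat f$ has the following properties.*

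1. *It satisfies (A1), (A2) and (A4), and converges to a nonzero essential singularity.*
2. *The fitted tensors $X(x_k)$ converge to a tensor $X_*$, while two of their summands have norm $\asymp k$.*
3. *The limit is not stationary. There is an analytic curve $X_t$ with $X_0=X_*$, with $\operatorname{rank}X_t\le r$ for $t\ne0$, and with $\frac{d}{dt}\|X_t-T\|^2\ne0$ at $t=0$.*

*In particular, $\lim\hat f(x_k)>\inf\hat f$.*

For $n\times n\times n$ tensors the range of ranks is $2\le r\le(n-1)^2+2$. The target may itself have rank at most $r$.

When the limiting value is the infimum, the rate can still be extremely slow. Let $\log^{(j)}$ denote the $j$-fold iterated logarithm.

**Theorem 1.2.** *Let $n\ge3$ and $y_0=1$, and define*

$$f(y_1,\dots,y_n)=\frac12\sum_{i=1}^n\frac{y_i^2}{y_{i-1}^2+y_i^2}.$$

*Then $\inf f=0$, the origin is an essential singularity, and $f\le8n^2\|\nabla f\|^2$ wherever $f<1/4$. Fix either rule and any $\alpha>0$; under (E) we also allow $\alpha=\infty$. There is a nonempty open set of starting points from which every run satisfies (A1), (A2) and*

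$$\|x_k\|^2\sim2f(x_k)\sim\frac1{\log^{(n-2)}k}.$$

Here $\theta=1/2$, so (A3) would have given linear convergence.

Other failures of steepest descent are known. Wolfe [15] and Asl and Overton [4] showed that it can converge to a nonoptimal kink of a nonsmooth convex function. Bolte and Pauwels [5] constructed smooth convex functions on which exact search does not converge. Levin, Kileel and Boumal [9] constructed a cost on bounded-rank matrices for which the method of [14] has a nonstationary limit. Those objectives were chosen to exhibit the failure, whereas Theorem 1.1 concerns the least-squares error for every nonzero target.

For tensors, Paatero [13] observed that summands can diverge even when a best approximation exists. Slow progress has been related to narrow valleys in [11, 12]. The zigzag that we follow is a perturbation of the one found by Akaike [3] for quadratics. We know of no earlier version of either theorem, and our proofs use none of these results.

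The paper is arranged as follows.

- Section 2.1 shows that the zigzag of either rule survives square-summable perturbations.
- Sections 2.2 and 2.3 define a class of singularities, called traps, and prove that they attract open sets of runs.
- Section 3.1 gives a planar trap, and Section 3.2 proves Theorem 1.2.
- Section 3.3 finds traps for every nonzero tensor, which proves Theorem 1.1, and explains why the construction fails for matrices.

## 2. On the limit of a line search

The singularities that we consider lie at the end of a valley. At distance $t$ from the singular set, the curvature across the valley has order $t^{-2}$. One therefore expects steps of order $t^2$, which are too short ever to cross the singularity.

There are two difficulties. First, an iterate that lands on the valley floor can take a long step, so we must keep the run off the floor forever. Second, each step differs from a step on a quadratic by a relative error of order $t_k$, and $\sum t_k$ will diverge. Under (B), overshooting corrects these errors. Under (E), the orthogonality of successive gradients makes them enter only through their squares.

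### 2.1. A zigzag persists in a narrowing valley

We describe a step abstractly, splitting the gradient into a part $p$ along the valley and a part $s$ across it. Fix a rule and constants $0<\lambda_-\le\lambda_+$ and $0<\gamma<1$.

For each $k$, let $p_k\ne0$ and $s_k=(u_k,q_k)$ be vectors, and let $\eta_k>0$ and $e_k\ge0$. Let $A_k=\lambda_kI\oplus B_k$ be a symmetric matrix acting on $(u_k,q_k)$, with spectrum in $[\lambda_-,\lambda_+]$ and $B_k\preceq(1-\gamma)\lambda_kI$. The block $q_k$ may be absent. Put

$$\omega_k=\frac{\eta_k\langle s_k,A_ks_k\rangle}{\|p_k\|^2+\|s_k\|^2}.$$

Step $k$ is *$C$-admissible* if $\|A_{k+1}-A_k\|\le Ce_k$, if

$$\|p_{k+1}-p_k\|+\|s_{k+1}-(I-\eta_kA_k)s_k\|\le Ce_k\|p_k\|,\tag{2.1}$$

and if, according to the rule,

$$|\langle p_k,p_{k+1}\rangle+\langle s_k,s_{k+1}\rangle|\le Ce_k^2\|p_k\|^2\tag{2.2E}$$

or

$$2\beta(1-\sigma)-Ce_k\le\omega_k\le2(1-\sigma)+Ce_k.\tag{2.2B}$$

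**Lemma 2.1.** *There is $K\ge2$ such that, for every $C$, some $\delta>0$ has the following property. Suppose that*

$$\big|\,\|u_0\|/\|p_0\|-1\big|<\delta,\qquad\|q_0\|<\delta\|p_0\|,\tag{2.3}$$

*that steps $0,\dots,j-1$ are $C$-admissible, and that $\sum_{k<j}e_k^2\le\delta^2$. Then $K^{-1}\le\|s_j\|/\|p_j\|\le K$.*

The proof is in Appendix A. It is important that $K$ does not depend on $C$, because in our applications $C$ depends on $K$.

### 2.2. Steps are short near a trap

Let $f$ be a bounded rational function. Suppose that, near $\bar z$, the set where $f$ is undefined is a smooth submanifold $Z\ni\bar z$ of codimension at least two. It may be a single point. For $z\in Z$ and a unit vector $v\perp T_zZ$, put $F(z,v,t)=f(z+tv)$. Suppose that $F$ extends smoothly to $t=0$, and write

$$F(z,v,t)=c_0(z,v)+c_1(z,v)\,t+O(t^2).$$

These are the first two of the Taylor coefficients studied in [10, §2.1]. The function $c_0$ is even in $v$, and $c_1$ is odd.

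**Definition 2.2.** The point $\bar z$ is a *trap* if $c_0(\bar z,\cdot)$ attains its minimum on the unit normal sphere at a single pair $\pm d$, this minimum is nondegenerate, and $c_1(\bar z,d)\ne0$. We choose the sign of $d$ so that $c_1(\bar z,d)>0$.

A trap is an essential singularity, since $c_0(\bar z,\cdot)$ is not constant. By the implicit function theorem, each $z\in Z$ near $\bar z$ is a trap, and its direction $d(z)$ is smooth in $z$. Put

$$L(z)=c_0(z,d(z)),\qquad c(z)=c_1(z,d(z)),\qquad N_z=(T_zZ\oplus\mathbb Rd(z))^\perp.$$

Each $x$ near $\bar z$ has unique coordinates $(z,t,w)$ with $x=z+td(z)+w$ and $w\in N_z$. When $t\neq 0$ and $\|w\|\le|t|$, we have $f(x)=\Phi(z,t,w/t)$, where

$$\Phi(z,t,\xi)=F\Big(z,\frac{d+\xi}{\|d+\xi\|},\,t\|d+\xi\|\Big).$$

The function $\Phi$ is smooth, $\Phi_\xi(z,0,0)=0$, and $A(z)=\Phi_{\xi\xi}(z,0,0)$ is positive definite. Put $b(z)=\Phi_{t\xi}(z,0,0)$.

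The multiplicity of the largest eigenvalue of $A(z)$ is upper semicontinuous and integer-valued. It is therefore locally constant on a dense open subset of $Z$. Theorem 2.5 below concerns an arbitrary neighborhood of $\bar z$, so we may move $\bar z$ into this subset.

Choose smooth orthonormal frames of $T_zZ$ and $N_z$, the latter adapted to the top eigenspace. Then $A(z)$ has the block form of Section 2.1, with uniform $\lambda_\pm$ and $\gamma$. Let $K$ be given by Lemma 2.1. The frames and $d(z)$ define an orthogonal map $Q_z$. We write $Q_z\nabla f(x)=(p,s)$, where $p$ is the component in $T_zZ\oplus\mathbb Rd(z)$ and $s$ is the component in $N_z$.

The differential of $x\mapsto(z,t,w)$ is $Q_z+O(|t|+\|w\|)$. Suppose that $t>0$ is small and $\|w\|\le M't^2$ for a fixed $M'$. Then $\xi=w/t=O(t)$ and $\Phi_\xi=A\xi+tb+O(t^2)$. The partial derivatives of $\Phi(z,t,w/t)$ in $z$, $t$ and $w$ are $\Phi_z$, $\Phi_t-\langle\xi,\Phi_\xi\rangle/t$ and $\Phi_\xi/t$. Hence

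$$p=P(z)+O(t),\qquad s=A(z)\frac w{t^2}+b(z)+O(t),\qquad P=(\nabla L,\,c).\tag{2.4}$$

Note that $P$ is bounded away from zero, because $c>0$.

Let $M$ be an upper bound for $\|A^{-1}\|(K\|P\|+\|b\|+1)$. Call $x$ *good* if $z$ lies in a fixed small neighborhood of $\bar z$ and

$$0<t\le\bar t,\qquad\|w\|\le Mt^2,\qquad K^{-1}\le\|s\|/\|p\|\le K.$$

We decrease $\bar t$ as needed. By (2.4), for any fixed $M'$ and small enough $\bar t$, the bounds $\|w\|\le M't^2$ and $\|s\|\le K\|p\|$ imply $\|w\|\le Mt^2$.

**Lemma 2.3.** *There are $\alpha_0,K_1>0$ with the following property. If $x$ is good and $0<h\le\alpha_0$, then $x'=x-h\nabla f(x)$ lies in the domain of $f$. If also $f(x')\le f(x)$, then $h\le K_1t^2$.*

*Proof.* At good points, $\|\nabla f\|$ is bounded above and $\|s\|$ is bounded below. The coordinates of $x'$ satisfy

$$\|z'-z\|+|t'-t|=O(h),\qquad w'=w-hs+O(h(t+h)).\tag{2.5}$$

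Thus, for small $\alpha_0$ and $\bar t$, there is $K_0$ such that $h\ge K_0t^2$ implies $\|w'\|\asymp h$. If instead $h<K_0t^2$, then $t'>0$. In both cases $x'\notin Z$.

Assume that $h\ge K_0t^2$ and $f(x')\le f(x)$. Write $x'-z'=\rho v$, where $\|v\|=1$ and $\langle v,d(z')\rangle\ge0$, and put $\vartheta=\|w'\|/|\rho|$. Then

$$\|v-d(z')\|\asymp\vartheta,\qquad|\rho-t'|\le\|w'\|.$$

Definition 2.2 gives $c_0(z',v)\ge L(z')+a\vartheta^2$ for a uniform $a>0$. Since $F=c_0+\rho F_1$ with $F_1$ smooth,

$$f(x')\ge F(z',d(z'),\rho)+a\vartheta^2-O(|\rho|\vartheta)\ge\Phi(z,t,0)+a\vartheta^2-O(h).$$

On the other hand, $f(x)=\Phi(z,t,0)+O(t^2)$. Therefore $\vartheta^2=O(h)$.

But $|\rho|=O(t+h)$, so $h/(t+h)=O(\vartheta)$. It follows that

$$h\le C(t+h)^2\le2Ct^2+2C\alpha_0h,$$

where $C$ does not depend on $\alpha_0$. Taking $\alpha_0\le1/(4C)$ gives $h\le4Ct^2$. ∎

**Lemma 2.4.** *Let $\alpha\le\alpha_0$, and let $\bar t$ be small enough. From a good point, either rule selects a step $h=\eta t^2$ with $\eta\asymp1$ and $f(x)-f(x')\asymp h\|\nabla f(x)\|^2$. For fixed constants $C$ and $M'$, the step is $C$-admissible with $e=t$, and*

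$$t'=t-hc(z)+O(t^3),\qquad z'=z-h\nabla L(z)+O(t^3),\qquad\|w'\|\le M't'^2.\tag{2.6}$$

*Proof.* Put $g=\nabla f(x)$, and consider any $h=\eta t^2$ with $0\le\eta\le2K_1/\beta$. The differential of the coordinate map, together with (2.4) and (2.5), gives (2.6) and

$$w'/t'^2=w/t^2-\eta s+O(t).$$

Applying (2.4) at $x'$ gives $p'=p+O(t)$ and $s'=s-\eta As+O(t)$, which is (2.1). Since $z'=z+O(t^2)$, both $A$ and $Q_z$ change by $O(t^2)$. Hence

$$\langle g,\nabla f(x')\rangle=\langle p,p'\rangle+\langle s,s'\rangle+O(t^2)=\|g\|^2-\eta\langle s,As\rangle+O(t).\tag{2.7}$$

Integrating in $h$ yields

$$f(x)-f(x')=h\|g\|^2\big(1-\tfrac12\omega+O(t)\big).\tag{2.8}$$

Take $\bar t$ so small that $2K_1\bar t^{\,2}/\beta<\alpha$.

Under (E), Lemma 2.3 shows that the selected step exists and is an interior local minimizer with $\eta\le K_1$. The left side of (2.7) then vanishes, which gives (2.2E) and $\omega=1+O(t)$.

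Under (B), the accepted step has $\eta\le K_1$, so the trial step $h/\beta$ was rejected. Applying (2.8) to both steps gives (2.2B).

In both cases $\omega$ stays in a compact subinterval of $(0,2)$. This gives the estimates for $\eta$ and for the decrease of $f$. ∎

### 2.3. Convergence to traps

**Theorem 2.5.** *Let $U$ be a neighborhood of a trap $\bar z$, and fix either rule. For each sufficiently small $\alpha$ there is a nonempty open set $\Omega\subset U$ such that every run starting in $\Omega$ satisfies (A1) and (A2) and converges to a trap $z^*\in U$. Moreover:*

1. *$\|x_k-z^*\|\asymp f(x_k)-L(z^*)\asymp1/k$, and $\inf_k\|\nabla f(x_k)\|>0$.*
2. *The directions $(x_k-z^*)/\|x_k-z^*\|$ converge to a vector that is not tangent to $Z$.*
3. *$f(z^*+td(z^*))=\lim_kf(x_k)+c(z^*)t+O(t^2)$, where $c(z^*)>0$.*

*Proof.* Take $C$ from Lemma 2.4 and then $\delta$ from Lemma 2.1. Let $\Omega$ consist of the points with $\|z-\bar z\|<\delta_1$, $0<t<\delta_1$ and $\|w\|<Mt^2$ that satisfy (2.3), where $\delta_1$ is small.

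This set is open. It is nonempty by (2.4): take $t$ small and $w=t^2A^{-1}(\|P\|v-b)$, where $v$ is a unit top eigenvector of $A$. Its points are good.

Suppose that $x_0,\dots,x_{j-1}$ are good. By Lemma 2.4, $t_k-t_{k+1}\asymp h_k\asymp t_k^2$ for $k<j$. Hence $0<t_j<t_0$, and

$$\sum_{k<j}t_k^2=O(\delta_1),\qquad\|z_j-\bar z\|=O(\delta_1).$$

For small $\delta_1$, Lemma 2.1 gives $K^{-1}\le\|s_j\|/\|p_j\|\le K$. Together with $\|w_j\|\le M't_j^2$, this shows that $x_j$ is good. By induction, every iterate is good.

Lemma 2.4 now gives (A1) and (A2). The relation $t_k-t_{k+1}\asymp t_k^2$ gives $t_k\asymp1/k$. Since $\sum h_k<\infty$, the points $z_k$ converge to some $z^*$, and $f(x_k)\to L(z^*)$. Summing (2.6) from $k$ to infinity, and using $w_k=O(t_k^2)$, we obtain

$$\frac{x_k-z^*}{t_k}\longrightarrow d(z^*)+\frac{\nabla L(z^*)}{c(z^*)}.$$

This proves item 2. Item 1 follows from this limit, from (2.4), and from $f(x_k)-f(x_{k+1})\asymp h_k$. Item 3 is the expansion of $F$. ∎

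Thus the run stops at a point beyond which $f$ continues to decrease along a straight line.

## 3. Examples and implications

### 3.1. Example: a planar trap

The running example of [10] is the case $\varepsilon=0$ of

$$f(x,y)=\frac{xy}{(x^2+y^2)(1+x^2+y^2)}+\varepsilon\,\frac{x-y}{1+x^2+y^2}.$$

At the origin, $c_0(v)=v_1v_2$ and $c_1(v)=\varepsilon(v_1-v_2)$. The minimizers of $c_0$ are $\pm(1,-1)/\sqrt2$, and they are nondegenerate. The origin is therefore a trap for every $\varepsilon\neq0$. Runs from an open set still converge to it, but their limiting value is no longer the infimum.

### 3.2. Example: iterated logarithms

In this example the width of the valley is itself a variable that decays very quickly. Chaining such variables produces a tower of exponentials.

*Proof of Theorem 1.2.* Put

$$\rho_i=\frac{y_i}{y_{i-1}},\qquad m_i=\frac{y_i}{y_{i-1}^2},\qquad\psi(\rho)=(1+\rho^2)^{-2},$$

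with $\rho_{n+1}=m_{n+1}=0$. Then

$$\partial_if=m_i\psi(\rho_i)-y_im_{i+1}^2\psi(\rho_{i+1}).\tag{3.1}$$

*The gradient inequality.* If $f<1/4$, then every $|\rho_i|<1$. Scaling $y_i,\dots,y_n$ by a common factor changes only $\rho_i$, so

$$\tfrac14\rho_i^2\le\rho_i^2\psi(\rho_i)=\sum_{j\ge i}y_j\partial_jf\le\sqrt n\,|\rho_i|\,\|\nabla f\|.$$

Thus $f\le\frac12\sum\rho_i^2\le8n^2\|\nabla f\|^2$. Along the diagonal, $f$ tends to $(n-1)/4$ at the origin, while it tends to $0$ along the runs constructed below. Hence $\inf f=0$ and the origin is an essential singularity.

*Good points.* Put $p=(\partial_1f,\dots,\partial_{n-1}f)$, $s=\partial_nf$ and $\ell=y_{n-1}$. Take $K$ from Lemma 2.1 with $A_k=1$, and put $M=2K\sqrt n$. In this proof, call $x$ good if

$$0<y_1\le\delta_1,\qquad0<m_i\le y_1\ \ (2\le i\le n-1),\qquad|m_n|\le My_1,\qquad K^{-1}\le|s|/\|p\|\le K,$$

where $\delta_1$ is small. The first three conditions, with any fixed constant in place of $M$, give

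$$\partial_if=m_i(1+O(y_1^2)),\qquad y_1/2\le\|p\|\le\sqrt n\,y_1.$$

In that situation, $|s|\le K\|p\|$ implies $|m_n|\le My_1$.

Let $x$ be good, and let $x'=x-h\nabla f(x)$. For $i\le n-1$,

$$y_i'=y_i\Big(1-\frac{h}{y_{i-1}^2}\big(1+O(y_1^2)\big)\Big),\qquad\frac h{y_{i-1}^2}\le\frac h{y_{n-2}^2}\le\frac{hy_1}\ell.\tag{3.2}$$

*Steps are short.* Suppose that $h=\eta\ell^2>0$ and $f(x')\le f(x)$. Since $f(x)=O(y_1^2)$, the last term of $f(x')$ shows that $|y_n'|=O(y_1|y_{n-1}'|)$. Hence

$$h|s|-|y_n|\le O\big(y_1(\ell+hy_1)\big).$$

Because $|s|\ge y_1/(2K)$, this gives $h=O(\ell)$.

By (3.2), the coordinates $y_1,\dots,y_{n-1}$ then change by relative amounts $O(y_1)$. The sum of the first $n-1$ terms of $f$ has gradient $O(y_1)$ along the step, so it decreases by at most $O(hy_1^2)$. The last term of $f(x)$ is $O(\ell^2y_1^2)$. Therefore

$$\rho_n'^{\,2}=O\big((\eta+1)\ell^2y_1^2\big).$$

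On the other hand, $|\rho_n'|\ge\frac12\ell y_1\big(\eta/(2K)-M\big)$. It follows that $\eta\le K_1$ for a constant $K_1$.

*Steps are admissible.* Let $0\le\eta\le2K_1/\beta$ and $e=\ell y_1$. By (3.2), the quantities $y_i$, $m_i$ and $\rho_i$ with $i\le n-1$ change by relative amounts $O(e)$. In particular, $x'$ lies in the domain of $f$. Also,

$$m_n'=(m_n-\eta s)(1+O(e)),\qquad\rho_n,\rho_n'=O(e).$$

The only term of $p$ in (3.1) that involves $y_n$ is $\ell m_n^2\psi(\rho_n)$, and it is $O(ey_1)$ at both points. Thus

$$p'=p+O(e\|p\|),\qquad s'=(1-\eta)s+O(e\|p\|).$$

Here $\langle\nabla f(x),\nabla f(x')\rangle=\langle p,p'\rangle+ss'$ exactly, and (2.8) holds with error $O(e)$. The argument following (2.8) therefore applies. For small $\delta_1$, either rule selects a $C$-admissible step with $\eta\asymp1$, and this step satisfies (A1) and (A2).

*All iterates are good.* For $2\le i\le n-1$, the change in $\log(m_i/y_1)$ is

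$$-h\,y_{i-1}^{-2}+2h\,y_{i-2}^{-2}+h,$$

with each term multiplied by a factor close to $1$. This is negative, because $y_{i-1}\le\delta_1y_{i-2}\le\delta_1$. So the conditions on $y_1,m_2,\dots,m_{n-1}$ persist, and $m_n'=O(y_1')$. Moreover,

$$e^2=O(hy_1^2)=O(y_1^2-y_1'^{\,2}),$$

so the sum of $e_k^2$ over consecutive steps from good points is $O(\delta_1^2)$.

Let $\Omega$ be defined by the strict forms of the first three conditions for a good point, together with $\big||s|/\|p\|-1\big|<\delta$. It is open, and varying $m_n$ shows that it is nonempty. By Lemma 2.1 and induction, every run starting in $\Omega$ remains good.

*The rate.* Put $Y_i=y_i^{-2}$ for $0\le i\le n-1$, and let $\Delta$ denote the change in one step. By (3.2), $\Delta\log Y_i\asymp hY_{i-1}$.

If $\sum h_k$ were finite, then $Y_1,\dots,Y_{n-1}$ would be bounded in turn. This contradicts $h\asymp1/Y_{n-1}$. Hence $\sum h_k=\infty$ and $y_1\to0$, and (3.2) gives

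$$\Delta\log Y_i\sim\frac{\Delta Y_i}{Y_i}\sim2hY_{i-1}\qquad(1\le i\le n-1).\tag{3.3}$$

We draw three consequences, using the Stolz–Cesàro theorem.

First, $\Delta\log Y_2\sim\Delta Y_1$, so $\log Y_2\sim Y_1$.

Second, $Y_{i-2}/Y_{i-1}\to0$ for $2\le i\le n-1$, so $\log Y_{i-1}=o(\log Y_i)$. For $2\le i\le n-2$ we have $\Delta\log Y_{i+1}\sim\Delta Y_i/Y_{i-1}$. Summing shows that, for every $\varepsilon>0$,

$$Y_i^{1-\varepsilon}=O(\log Y_{i+1}),\qquad\log Y_{i+1}=O(Y_i).$$

Thus $\log\log Y_{i+1}\sim\log Y_i$.

Third, $\Delta Y_{n-1}\asymp Y_{n-2}$, and $1\le Y_{n-2}=Y_{n-1}^{o(1)}$. Thus $\log Y_{n-1}\sim\log k$.

Together these give $Y_1\sim\log^{(n-2)}k$. Finally, $\rho_i=O(y_1^2)$ for $i\ge2$, so $\|x_k\|^2\sim2f(x_k)\sim1/Y_1$. ∎

### 3.3. Implications for tensor approximation

We first express Definition 2.2 in terms of $\tau$. Recall that $\hat f=\|T\|^2-\langle\tau,T\rangle^2/\|\tau\|^2$.

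**Lemma 3.1.** *Suppose that $\tau$ vanishes on a submanifold $Z\ni\bar z$ of codimension at least two, and that $J=D\tau(\bar z)$ has kernel $T_{\bar z}Z$. Let $W$ be the orthogonal projection of $T$ on $\operatorname{im}J$, assume $W\ne0$, and put $R=T-W$. Let $v_0\in\operatorname{im}J^{\mathsf T}$ solve $Jv_0=W$, and write*

$$\tau(\bar z+tv_0)=tW+t^2V+O(t^3).$$

*Then $\bar z$ is a trap of $\hat f$ if and only if $\langle R,V\rangle\ne0$.*

*Proof.* For $z\in Z$ near $\bar z$ and unit normal vectors $v$, the quotient $\tau(z+tv)/t$ is smooth and equals $D\tau(z)v\ne0$ at $t=0$. So $Z$ is locally the singular set, and $F$ extends smoothly. We have

$$c_0(\bar z,v)=\|R\|^2+\|W\|^2\sin^2\angle(Jv,W).$$

Since $J$ is injective on the normal space, the only minimizers are $\pm v_0/\|v_0\|$, and they are nondegenerate. Expanding the quotient in $\hat f$ gives

$$\hat f(\bar z+tv_0)=\|R\|^2-2t\langle R,V\rangle+O(t^2).\qquad∎$$

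**Remark 3.2.** For matrices this condition never holds. Suppose that $\tau(A,B)=AB^{\mathsf T}=0$. Every vector in $\operatorname{im}J^{\mathsf T}$ has the form $(YB,Y^{\mathsf T}A)$, and so $V=YBA^{\mathsf T}Y=0$.

For tensors, we use singularities at which two summands cancel. Choose unit vectors $a_m\in\mathbb R^{n_m}$ and put $E=a_1\otimes\dots\otimes a_N$. We write $E[m{:}y]$ for $E$ with its $m$th factor replaced by $y$, and similarly for two replacements. Let $G_m$ be the component orthogonal to $a_m$ of the contraction of $T$ with all $a_l$, $l\ne m$. Define

$$\kappa(a_1,\dots,a_N)=\sum_{l=2}^N\big\langle T,\,E[1{:}G_1,\ l{:}G_l]\big\rangle .$$

**Lemma 3.3.** *If $T\ne0$, then $\kappa\neq0$ on a dense open subset of the product of the unit spheres.*

*Proof.* The function $\kappa$ is analytic on a connected manifold, so it suffices to rule out $\kappa\equiv0$. Assume that $\kappa\equiv0$.

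Let $u(a_2,\dots,a_N)\in\mathbb R^{n_1}$ be the contraction of $T$ with $a_2,\dots,a_N$, regarded as a map on a product of spheres. Put $S=Du\,Du^{\mathsf T}$. Since $Du^{\mathsf T}a_1=(G_2,\dots,G_N)$,

$$\kappa=\big\langle u-\langle u,a_1\rangle a_1,\ Sa_1\big\rangle.$$

Consider a point where $u\ne0$. Taking $a_1\perp u$ shows that $Su=\lambda u$ for some $\lambda$. Then $\langle u,a_1\rangle(\lambda-\langle a_1,Sa_1\rangle)=0$ for every unit $a_1$, and hence $S=\lambda I$.

Now take a point $o$ at which $\|u\|$ is maximal. Put $a=u(o)/\|u(o)\|$, choose a unit vector $a'\perp a$, and define $\phi=\langle a,u\rangle$ and $\chi=\langle a',u\rangle$. Because $S$ is scalar near $o$, we have there

$$\|\nabla\phi\|=\|\nabla\chi\|,\qquad\langle\nabla\phi,\nabla\chi\rangle=0.$$

The function $\phi$ is maximal at $o$, so both gradients vanish at $o$. Let $H=-\operatorname{Hess}\phi(o)\succeq0$ and $H'=\operatorname{Hess}\chi(o)$. Expanding the two identities to second order gives

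$$H^2=H'^2,\qquad HH'+H'H=0.$$

As the nonnegative square root of $H'^2$, the matrix $H$ commutes with $H'$. So $HH'=0$, whence $H^3=HH'^2=0$ and $H=0$.

But $\phi$ is linear in $a_2$. Its second derivative at $o$ along a great circle in that variable is therefore $-\|u(o)\|\ne0$. This is a contradiction. ∎

*Proof of Theorem 1.1.* Choose $a_1,\dots,a_N$ with $\kappa\ne0$, and extend each $a_m$ to an orthonormal basis. In $\mathbb R^{n_2}\otimes\dots\otimes\mathbb R^{n_N}$, choose distinct product basis tensors $E_3,\dots,E_r$, each differing from $a_2\otimes\dots\otimes a_N$ in at least two factors. The bound on $r$ says exactly that there are enough of them.

*The singular point.* Let $\zeta_1,\dots,\zeta_N$ be real numbers with sum zero. Put $\epsilon_1=-1$ and $\epsilon_m=1$ for $m\ge2$. Define $\bar z$ by

$$x_1^m=e^{\zeta_m/2}a_m,\qquad x_2^m=\epsilon_me^{-\zeta_m/2}a_m,$$

and, for $j\ge3$, by taking $x_j^1=0$ and letting $x_j^2,\dots,x_j^N$ be the factors of $E_j$.

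Near $\bar z$, let $Z$ consist of the points with $x_j^1=0$ for $j\ge3$ and $x_2^m=\lambda_mx_1^m$ for some scalars with $\prod\lambda_m=-1$. Then $\tau$ vanishes on $Z$, and

$$\operatorname{codim}Z=\sum_m n_m-N+1+(r-2)n_1.$$

The image of $J$ is the orthogonal sum of

$$\mathcal T=\sum_mE[m{:}\mathbb R^{n_m}]$$

and the spaces $\mathbb R^{n_1}\otimes E_j$. Its dimension equals $\operatorname{codim}Z$, so $\ker J=T_{\bar z}Z$.

The image of $J$, and therefore $W$ and $R$, do not depend on $\zeta$. The component of $W$ in $E[m{:}a_m^\perp]$ is $E[m{:}G_m]$. Since $\kappa\ne0$, we have $G_1\ne0$, and so $W\ne0$.

*The coefficient $\langle R,V\rangle$.* Write $v_0=J^{\mathsf T}Y$, and let $Y_m$ be the contraction of $Y$ with all $a_l$, $l\ne m$. Along the line $\bar z+tv_0$, the first two summands of $\tau$ add up to

$$\bigotimes_m\big(a_m+te^{-\zeta_m}Y_m\big)-\bigotimes_m\big(a_m-te^{\zeta_m}Y_m\big).$$

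For $j\ge3$, only $x_j^1$ moves. The $j$th summand is thus linear in $t$ and lies in $\mathbb R^{n_1}\otimes E_j$.

Comparing the first-order terms with $W$ shows that the component of $Y_m$ orthogonal to $a_m$ is $G_m/(2\cosh\zeta_m)$. The second-order terms give

$$V=-2\sum_{m<l}\sinh(\zeta_m+\zeta_l)\,E[m{:}Y_m,\ l{:}Y_l].$$

Because $R\perp\mathcal T$, only the orthogonal components of $Y_m$ and $Y_l$ contribute to $\langle R,V\rangle$. Using $\sinh(\zeta_m+\zeta_l)=\cosh\zeta_m\cosh\zeta_l\,(\tanh\zeta_m+\tanh\zeta_l)$, we find

$$-2\langle R,V\rangle=\sum_{m=1}^N\kappa_m\tanh\zeta_m,\qquad\kappa_m=\sum_{l\ne m}\big\langle R,E[m{:}G_m,\ l{:}G_l]\big\rangle.\tag{3.4}$$

Each tensor $E[1{:}G_1,\ l{:}G_l]$ is orthogonal to $\operatorname{im}J$, so $\kappa_1=\kappa\ne0$.

Suppose that (3.4) vanished for every $\zeta$ with sum zero. Taking $(\zeta_1,\zeta_2,\zeta_3)$ equal to $(1,-1,0)$ and then $(1,0,-1)$, with all other entries zero, gives $\kappa_1=\kappa_2=\kappa_3$. Taking $(2,-1,-1)$ then gives $\kappa_1(\tanh2-2\tanh1)=0$, which is false. This step uses $N\ge3$. By Lemma 3.1, some choice of $\zeta$ makes $\bar z$ a trap.

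*The runs.* Apply Theorem 2.5 in a small neighborhood of $\bar z$, with a small parameter $\alpha_1$. We obtain an open set of runs that satisfy (A1) and (A2) and converge to nearby traps $z^*$.

Put $J_*=D\tau(z^*)$. The lowest-order part of the denominator at $z^*$ is a power of $\|J_*v\|^2$, which vanishes only for $v\in T_{z^*}Z$. Item 2 of Theorem 2.5 therefore gives (A4).

Since $w_k=O(t_k^2)$, we have $\tau(x_k)/t_k\to J_*d(z^*)$. By the proof of Lemma 3.1, this limit is a nonzero multiple of the projection $X_*\ne0$ of $T$ on $\operatorname{im}J_*$. Hence $X(x_k)\to X_*$. The multiplier $\langle\tau,T\rangle/\|\tau\|^2$ has size $\asymp1/t_k\asymp k$, and thus so do the first two summands of $X(x_k)$.

The curve $X_t=X(z^*+td(z^*))$ extends analytically to $t=0$, with $X_0=X_*$. By item 3 of Theorem 2.5, its error has derivative $c(z^*)\ne0$ at $t=0$.

Finally, $\hat f$ and $X$ are homogeneous of degree zero. If $(x_k)$ is a run with parameter $\alpha_1$ and $\Lambda>0$, then $(\Lambda x_k)$ is a run with parameter $\Lambda^2\alpha_1$. Rescaling the open set gives the theorem for every $\alpha$. ∎

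**Remark 3.4.** The limit can be almost as bad as the zero tensor. For $r=2$, Lemma 3.3 shows that $X_*$ can be made arbitrarily close to the projection of $T$ on $\mathcal T$, for any choice of $a_1,\dots,a_N$. If $T$ has rank one, choose $a_1$ and $a_2$ orthogonal to its first two factors. Then $T\perp\mathcal T$. So there are open sets of runs whose limiting error is arbitrarily close to $\|T\|^2$, although $\inf\hat f=0$.

## 4. Concluding remarks

Convergence to an essential singularity implies neither stationarity nor a power rate. In the homogenized tensor problem, the normalized parameters can converge, and the summands can settle into a steady configuration, while the approximation is still improvable at first order. Diverging summands under this method are therefore not proof that the problem is ill-posed.

Formula (3.4) also locates the cause. It vanishes at $\zeta=0$, so the traps constructed here come from unequal norms among the factors of a summand. Our results do not apply to methods that rebalance these norms after every step.

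Three questions remain open. We do not know whether the theorems hold for backtracking with $2\beta(1-\sigma)\le1$, which includes halving. We do not know whether Theorem 1.1 holds for global minimization along the entire ray. Nor do we know whether a single rational function can have runs that converge more slowly than every iterated logarithm.

## Appendix A. Full proof of Lemma 2.1

We drop the index $k$ and use primes for $k+1$. The conditions on a step are invariant under scaling, so we take $\|p\|=1$. Then $\|p'\|=1+O(e)$, where $e\le\delta$. Constants in $O(\cdot)$ may depend on $C$. Put $\mu=\|s\|/\|p\|$.

**Rule (B).** Choose $\omega_\pm$ with $1<\omega_-<2\beta(1-\sigma)$ and $2(1-\sigma)<\omega_+<2$. For small $\delta$, every $\omega$ lies in $[\omega_-,\omega_+]$. Put

$$\mu_-=\sqrt{\omega_--1},\qquad\mu_+^2=\frac4{2-\omega_+},\qquad\mathcal E=\frac{\langle s,A^{-1}s\rangle}{\|p\|^2},\qquad\mathcal E_*=\frac{\mu_+^2+4(1+\mu_-^{-2})+1}{\lambda_-}.$$

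We show by induction that $\mu\ge\mu_-$ and $\mathcal E\le\mathcal E_*$. Both hold at $k=0$ by (2.3). They imply

$$\mu^2\le\lambda_+\mathcal E_*,\qquad\frac1{\lambda_+}\le\eta\le\frac{2(1+\mu_-^{-2})}{\lambda_-}.$$

Since $-\langle s,(I-\eta A)s\rangle=(\omega-1)\mu^2+\omega$, we have

$$\mu'\ge(\omega-1)\mu+\frac\omega\mu-O(e)\ge2\mu_--O(e)\ge\mu_-.$$

Also, by (2.1),

$$\mathcal E'=\mathcal E-\eta\big((2-\omega)\mu^2-\omega\big)+O(e).$$

If $\mu\ge\mu_+$, then $\mathcal E'\le\mathcal E-2/\lambda_++O(e)\le\mathcal E_*$. If $\mu<\mu_+$, then $\mathcal E'\le\mu_+^2/\lambda_-+2\eta+O(e)\le\mathcal E_*$.

This closes the induction, and we may take $K=\max\{2,\ 1/\mu_-,\ \sqrt{\lambda_+\mathcal E_*}\}$.

**Rule (E).** Put $\nu=\|u\|/\|p\|$ and $\chi=\|q\|/\|p\|$. Fix a small $\varepsilon>0$, depending only on $\lambda_\pm$ and $\gamma$. We show by induction that $|\log\nu|\le\varepsilon$ and $\chi\le\varepsilon$, which permits $K=2$. Both bounds hold at $k=0$. Assume that they hold through index $k$.

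By (2.1) and (2.2E), $\omega=1+O(e)$. Hence $\eta\lambda$ is as close to $2$ as we wish when $\varepsilon$ and $\delta$ are small. The spectrum of $B/\lambda$ lies in $[\lambda_-/\lambda_+,1-\gamma]$, so $\|I-\eta B\|\le\vartheta$ for a fixed $\vartheta<1$. Therefore

$$\chi'\le\vartheta\chi+O(e).$$

Applying this at every step so far gives

$$\sum_{i\le k+1}\chi_i^2=O\Big(\chi_0^2+\sum_{i\le k}e_i^2\Big)=O(\delta^2).\tag{A.1}$$

Next, $u'=(1-\eta\lambda)u+O(e)$ with $1-\eta\lambda\le-\frac12$. The angle between $u'$ and $-u$ is thus $O(e)$, as is the angle between $p'$ and $p$. The cosines of both angles are $1-O(e^2)$. Substituting into (2.2E) gives

$$\nu\nu'=1+O(e^2+\chi\chi')=1+O(e^2+\chi^2).$$

It follows that $|\log\nu'|\le|\log\nu|+O(e^2+\chi^2)$. Summing, and using (2.3) and (A.1), we obtain $|\log\nu_{k+1}|=O(\delta)$. By (A.1), also $\chi_{k+1}=O(\delta)$. For small $\delta$ both are at most $\varepsilon$, which closes the induction. ∎
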